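\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\phi}{\varphi}
\newcommand{\FL}{\mathcal{FL}}
\newcommand{\FLT}[2]{\mathcal{FL}^{#1}{#2}\mathrm{T}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\Some}{\mathrm{Some}}
\newcommand{\All}{\mathrm{All}}
\newcommand{\pt}{\mathsf{pt}}
\newcommand{\md}{\mathsf{mid}}
\newcommand{\size}[1]{\|#1\|}

\title{The Fluted Fragment with One or Two Transitive Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

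\begin{document}
\maketitle

\begin{abstract}
We give two short proofs concerning the equality-free fluted fragment with
transitive relations. With one transitive relation and at most $m$ variables
($m\geq 2$), every satisfiable formula has a model of at most $m$-tuply
exponential size. With two transitive relations, satisfiability and finite
satisfiability are undecidable, even for two variables. These results imply the
three theorems of Pratt-Hartmann and Tendera (MFCS 2019), in which the size bound
is one exponential higher and undecidability needs either equality or a third
transitive relation.
\end{abstract}

\section{Introduction}

A first-order formula is \emph{fluted} if each of its atoms takes as arguments the
most recently quantified variables, in the order of their quantification. An
example is
\[
\begin{array}{l}
\text{Every editor sends some paper to every referee}\\[2pt]
\forall x_1(\mathrm{editor}(x_1)\to\exists x_2(\mathrm{paper}(x_2)\wedge
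\forall x_3(\mathrm{referee}(x_3)\to\mathrm{sends}(x_1,x_2,x_3)))).
\end{array}
\]
The fluted fragment $\FL$, which does not include equality, was defined in its
present form by Purdy~\cite{Purdy}, following ideas of Quine. It has the finite
model property, although its satisfiability problem is not elementary~\cite{PST}.
The transitivity axiom is not fluted. One may therefore ask what happens when
some binary predicates are simply required to denote transitive relations.

Pratt-Hartmann and Tendera~\cite{PT19} proved three theorems on this question.
First, with one transitive relation, satisfiable $m$-variable fluted formulas have
models of $(m+1)$-tuply exponential size. Second, with three transitive relations,
satisfiability is undecidable for two variables. Third, with two transitive
relations and equality, both satisfiability and finite satisfiability are
undecidable for two variables. The journal version~\cite{PT22} decides
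satisfiability for one transitive relation and equality in
$m$-\textsc{NExpTime}; that logic lacks the finite model property. It also extends
the second theorem to finite satisfiability. Counting quantifiers are added
in~\cite{PT23}. The case of two transitive relations without equality is left open
in both~\cite{PT19} and~\cite{PT22}, and we know of no later solution. For
comparison, full two-variable logic is undecidable with two transitive
relations~\cite{Kazakov,Kieronski}, and has recently been shown decidable with
one~\cite{Michaliszyn}.

We obtain all three theorems of~\cite{PT19}, in stronger form, from two short
arguments. Section~\ref{sec:one} proves the finite model property for one
transitive relation, with an $m$-tuply exponential bound. The proof
in~\cite{PT19} uses two normal forms, a calculus of certificates, resolution, and
a separate reduction to remove binary predicates. Ours uses one filtration and
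one renaming of predicates, both applied to the formula as it stands. The
filtration combines Lemmon's transitive filtration (see~\cite[Sec.~2.3]{BRV}) with
the copying of elements familiar from Boolean modal logic~\cite{GPT}. The
super-types of~\cite{PT19}, and their use in two copies, are its closest
precedent. The renaming is a stripped-down form of Kojelis's variable reduction
by homogeneous models~\cite{Kojelis}.

Section~\ref{sec:two} proves undecidability for two transitive relations, without
equality. As in~\cite{PT19}, we colour a grid periodically and let the colours
decide when a pair is passed from one transitive relation to another. The proof
for three relations in~\cite{PT19} builds the grid along a zig-zag path, with over
forty kinds of witness and an extensive case analysis. We need neither the path
nor any marking of borders and diagonals, and our induction has two cases. The
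reason is that we also apply transitivity in contrapositive form. This is made
possible by requiring certain pairs to lie in exactly one of the two relations, a
device that appears in the infinity axiom of~\cite[Example~2]{PT22}. That
requirement is not guarded, so our proof does not yield the corollaries
of~\cite{PT19} on guarded formulas and equivalence relations.

Apart from the classical undecidability theorem for tilings
(Proposition~\ref{prop:GK}), the proofs are self-contained.

\section{Preliminaries}

Signatures are relational and may contain proposition letters. Equality is absent
unless mentioned, and $\forall$ abbreviates $\neg\exists\neg$. Fix variables
$x_1,x_2,\dots$. The sets $\FL^{[k]}$ ($k\geq 0$) are the least sets such that:
(i)~$\FL^{[k]}$ contains every atom whose argument list is a suffix, possibly
empty, of $x_1,\dots,x_k$; (ii)~Boolean combinations of formulas in $\FL^{[k]}$
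are in $\FL^{[k]}$; and (iii)~if $\psi\in\FL^{[k+1]}$, then
$\exists x_{k+1}\,\psi\in\FL^{[k]}$. Their union is $\FL$.

We write $\FLT{m}{k}$ for the set of fluted formulas with at most $m$ variables,
over signatures with $k$ \emph{distinguished} binary predicates. In every
structure these predicates must denote transitive relations. All other predicates
are \emph{ordinary}. The number of symbols in $\phi$ is $\size{\phi}$.

The variables of a fluted formula have consecutive indices. For questions of
satisfiability we may shift the indices down and quantify any free variables
existentially. Hence it suffices to consider \emph{sentences} of $\FLT{m}{k}$, by
which we mean formulas in $\FL^{[0]}$ whose variables are among $x_1,\dots,x_m$.
When $m=2$, we write $x,y$ for $x_1,x_2$.

\section{The finite model property with one transitive relation}\label{sec:one}

Throughout this section the distinguished predicate is $\ft$. We first construct
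small models for two-variable sentences. We then remove any further variables,
one at a time, without changing the domain.

\subsection{The logic $\FLT{2}{1}$}

\begin{lemma}\label{lem:two}
Every satisfiable $\FLT{2}{1}$-sentence $\phi$ has a model of size
$2^{2^{O(\size{\phi})}}$.
\end{lemma}

\begin{proof}
Let $\fA\models\phi$. List the subformulas of $\phi$ that begin with $\exists y$
as $\theta_i=\exists y\,\gamma_i$ ($1\leq i\leq n$); by adding a tautology, we may
assume $n\geq 1$. Each $\gamma_i$ is a Boolean combination of proposition letters
and atoms of the forms $p(y)$ and $r(x,y)$. The \emph{colour} $\col(a)$ of an
element $a$ records which unary predicates of $\phi$, and which of the $\theta_i$,
it satisfies. The truth of $\phi$ in a structure depends only on the proposition
letters and on the set of colours realized.

Let $K$ be the set of colours realized in $\fA$, so that
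$|K|\leq 2^{\size{\phi}}$. For $a\in A$, put
\begin{align*}
\Some(a)&=\{\kappa\in K \mid \fA\models\ft[a,c]\text{ for some $c$ of colour }\kappa\},\\
\All(a)&=\{\kappa\in K \mid \fA\models\ft[a,c]\text{ for all $c$ of colour }\kappa\}.
\end{align*}
Call $(\col(a),\Some(a),\All(a))$ the \emph{profile} of $a$. We approximate
$\ft^\fA$ from below and from above by two relations that depend only on profiles:
\begin{align*}
a\,R_0\,b&\iff \col(b)\in\All(a),\\
a\,R_1\,b&\iff \col(b)\in\Some(a),\quad \Some(b)\subseteq\Some(a)
\quad\text{and}\quad\All(b)\subseteq\All(a).
\end{align*}
From these definitions and the transitivity of $\ft^\fA$, we have
\begin{equation}\label{eq:R}
R_0\subseteq\ft^\fA\subseteq R_1,
\qquad\text{and}\qquad
a\,R_1\,b\,R_\epsilon\,c\ \text{ implies }\ a\,R_\epsilon\,c\quad(\epsilon=0,1).
\end{equation}

Let $A_0\subseteq A$ contain one element of each realized profile. We define a
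structure $\fB$ on
\[
B=A_0\times\{0,1\}\times\{1,\dots,n\},
\]
a set of size at most $2n|K|\,4^{|K|}$. Proposition letters are interpreted as in
$\fA$, and each triple satisfies the same unary predicates as its first component.
For $u=(a,\delta,h)$ and $v=(b,\epsilon,i)$, set
\[
\fB\models\ft[u,v]\iff a\,R_\epsilon\,b.
\]
This relation is transitive by~\eqref{eq:R}.

Call $c\in A$ a \emph{proxy} for $(u,v)$ if $\col(c)=\col(b)$ and
$\fA\models\ft[a,c]\Leftrightarrow a\,R_\epsilon\,b$. A proxy always exists: if
$a\,R_\epsilon\,b$ holds then $\col(b)\in\Some(a)$, and if it fails then
$\col(b)\notin\All(a)$. Choose a proxy $c_{uv}$, taking one with
$\fA\models\gamma_i[a,c_{uv}]$ if possible. Let the ordinary binary predicates
hold of $(u,v)$ exactly as they hold of $(a,c_{uv})$ in $\fA$. This completes
$\fB$. The two pairs agree on every atom that can occur in $\gamma_j$, so
\begin{equation}\label{eq:proxy}
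\fB\models\gamma_j[u,v]\iff\fA\models\gamma_j[a,c_{uv}]\qquad(1\leq j\leq n).
\end{equation}

We claim that $u=(a,\delta,h)$ has the same colour in $\fB$ as $a$ has in $\fA$.
If $\fB\models\theta_i[u]$, then $\fA\models\theta_i[a]$ by~\eqref{eq:proxy}.
Conversely, suppose $\fA\models\gamma_i[a,c]$. Let $b\in A_0$ have the same
profile as $c$. Put $\epsilon=1$ if $\fA\models\ft[a,c]$, and $\epsilon=0$
otherwise. Then, by~\eqref{eq:R},
\[
\fA\models\ft[a,c]\iff a\,R_\epsilon\,c\iff a\,R_\epsilon\,b.
\]
Thus $c$ is a proxy for $(u,v)$, where $v=(b,\epsilon,i)$. By the choice of
$c_{uv}$ and~\eqref{eq:proxy}, we get $\fB\models\gamma_i[u,v]$, which proves the
claim. Hence $\fA$ and $\fB$ realize the same colours, and $\fB\models\phi$.
\end{proof}

\subsection{The logics $\FLT{m}{1}$ for $m\geq 2$}

In an atom of the greatest arity, the first argument matters only through the
subformulas it makes true. There are finitely many possibilities for these, so
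the argument can be replaced by a subscript on the predicate.

\begin{lemma}\label{lem:drop}
Let $m\geq 2$. For every $\FLT{m+1}{1}$-sentence $\phi$ there is an
$\FLT{m}{1}$-sentence $\phi'$, of size $2^{O(\size{\phi})}$, that is satisfiable
over the same domains as $\phi$.
\end{lemma}

\begin{proof}
Write $\bar{x}$ for $x_2,\dots,x_m$. Let $\theta_1,\dots,\theta_n$ be the
subformulas of $\phi$ that begin with $\exists x_{m+1}$. Replace each $\theta_i$
in $\phi$ by $p_i(x_1,\bar{x})$, with $p_i$ fresh, and call the result $\phi_0$.
For $I\subseteq\{1,\dots,n\}$, put
\[
\theta_I=\bigwedge_{i\in I}\theta_i\wedge\bigwedge_{i\notin I}\neg\theta_i,
\qquad
\pi_I=\bigwedge_{i\in I}p_i(x_1,\bar{x})\wedge\bigwedge_{i\notin I}\neg p_i(x_1,\bar{x}).
\]
The variable $x_1$ occurs in $\theta_I$ only in atoms $r(x_1,\bar{x},x_{m+1})$ of
arity $m+1\geq 3$. In particular, no such $r$ is $\ft$. Obtain $\theta_I^*$ by
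replacing each of these atoms by $r_I(\bar{x},x_{m+1})$, with $r_I$ fresh. Taking
further fresh predicates $q_I$, let $\phi'$ be
\[
\phi_0\ \wedge\ \bigwedge_I\forall x_1\forall\bar{x}\,(\pi_I\to q_I(\bar{x}))
\ \wedge\ \bigwedge_I\forall\bar{x}\,(q_I(\bar{x})\to\theta^*_I).
\]
The last group of conjuncts does not contain $x_1$. Lowering the variable indices
in that group by one makes $\phi'$ an $\FLT{m}{1}$-sentence of the required size.

Suppose $\fA\models\phi$. Interpret $p_i$ by $\theta_i$. Let $q_I$ hold of
$\bar{b}$ if and only if $\fA\models\theta_I[a,\bar{b}]$ for some $a$. In that
case fix one such $a$, and let each $r_I$ hold of $(\bar{b},c)$ if and only if $r$
holds of $(a,\bar{b},c)$; this makes $\theta_I^*$ true of $\bar{b}$. Interpreting
the $r_I$ arbitrarily elsewhere, we obtain a model of $\phi'$.

Suppose conversely that $\fA\models\phi'$. Each $m$-tuple $(a,\bar{b})$ satisfies
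exactly one $\pi_I$, and then $\bar{b}$ satisfies $q_I$ and so $\theta^*_I$. For
this $I$, let each $(m+1)$-ary predicate $r$ of $\phi$ hold of $(a,\bar{b},c)$ if
and only if $r_I$ holds of $(\bar{b},c)$. Now $(a,\bar{b})$ satisfies $\theta_I$
as well as $\pi_I$. So $\theta_i$ and $p_i$ agree on all $m$-tuples, and $\phi$
follows from $\phi_0$.
\end{proof}

\begin{theorem}\label{thm:fmp}
Fix $m\geq 2$. Every satisfiable $\FLT{m}{1}$-formula $\phi$ has a model whose
size is at most $m$-tuply exponential in $\size{\phi}$. The satisfiability and
finite satisfiability problems for $\FLT{m}{1}$ therefore coincide, and are in
$m$-\textsc{NExpTime}.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:drop} $m-2$ times, at a cost of one exponential each, and
then Lemma~\ref{lem:two}, at a cost of two. To decide satisfiability, guess a
structure within this bound and check that $\ft$ is transitive and $\phi$ is true.
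For fixed $m$, the check takes time polynomial in $\size{\phi}$ and the size of
the domain.
\end{proof}

\section{Undecidability with two transitive relations}\label{sec:two}

Let $E=\{(1,0),(0,1)\}$. A \emph{tiling system} consists of a finite set $\cC$ of
tiles and a relation $\cC_e\subseteq\cC\times\cC$ for each $e\in E$. It
\emph{tiles} $X$, where $X$ is $\N^2$ or a torus $\Z_n^2$, if there is a map
$\rho\colon X\to\cC$ such that $(\rho(p),\rho(p+e))\in\cC_e$ for all $p\in X$ and
$e\in E$. We use Gurevich and Koryakov's strengthening~\cite{GK} of Berger's
theorem~\cite{Berger}; see also~\cite[Sec.~3.1]{BGG}. (It is often stated with
$\Z^2$ in place of $\N^2$, which is equivalent by compactness.)

\begin{proposition}\label{prop:GK}
No decidable set of tiling systems contains every system that tiles some torus
while excluding every system that fails to tile $\N^2$.
\end{proposition}

\begin{theorem}\label{thm:undec}
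The satisfiability and finite satisfiability problems for $\FLT{2}{2}$ are
undecidable. This holds without equality, and with all ordinary predicates unary.
\end{theorem}

\begin{proof}
Let the distinguished predicates be $\ft_0$ and $\ft_1$, and fix a tiling system
$\cC$. In this proof a \emph{colour} is an element of $\Z_4^2$, and a grid point
$p$ has colour $\bar{p}=p\bmod 4$. A point or colour is \emph{even} or \emph{odd}
according to the sum of its coordinates. A \emph{step} is a vector $e+e'$ with
$e,e'\in E$; the set of steps is $S=\{(2,0),(1,1),(0,2)\}$.

The idea is to generate each grid point from an earlier point of the same parity
by a step. A step is realized by a $\ft_0$-edge to a \emph{midpoint}, followed by
a $\ft_1$-edge. Adjacency is recorded by an edge from the even point to the odd
one: a $\ft_1$-edge if the even point comes first in the grid, and a $\ft_0$-edge
if it comes second. When a point steps over its neighbour, transitivity carries
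this record along.

We use unary predicates $\pt_c$ (a point of colour $c$), $\md_{c,s}$ (the midpoint
of a step $s$ from colour $c$), and a predicate $C$ for each tile $C$. Below, $c$
and $d$ range over colours, $s$ over $S$, and $e$ and $e'$ over $E$. Addition in
colour subscripts is modulo~4, and $0$ denotes the origin. The sentence
$\eta_\cC$ is the conjunction of three groups of formulas. The first group
generates points and midpoints:
\begin{align}
&\exists x\,\big(\pt_0(x)\wedge\textstyle\bigwedge_{e}\exists y\,(\pt_e(y)\wedge\ft_1(x,y))\big),
\tag{G1}\label{G1}\\
&\forall x\,\big(\pt_c(x)\to\exists y\,(\md_{c,s}(y)\wedge\ft_0(x,y))\big),
\tag{G2}\label{G2}\\
&\forall x\,\big(\md_{c,s}(x)\to\exists y\,(\pt_{c+s}(y)\wedge\ft_1(x,y))\big).
\tag{G3}\label{G3}
\end{align}
The second group links the two relations:
\begin{align}
&\forall x\,\big(\pt_c(x)\to\forall y\,(\pt_d(y)\to(\ft_0(x,y)\leftrightarrow\neg\ft_1(x,y)))\big)
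&&\text{($c$ even, $d$ odd),}\tag{L1}\label{L1}\\
&\forall x\,\big(\pt_{c+e}(x)\to\forall y\,(\md_{c,e+e'}(y)\to(\ft_0(x,y)\leftrightarrow\ft_1(x,y)))\big)
&&\text{($c$ odd),}\tag{L2}\label{L2}\\
&\forall x\,\big(\md_{c,e+e'}(x)\to\forall y\,(\pt_{c+e}(y)\to(\ft_0(x,y)\leftrightarrow\ft_1(x,y)))\big)
&&\text{($c$ even).}\tag{L3}\label{L3}
\end{align}
The third group places tiles. Here $(C,D)$ ranges over the pairs of tiles
\emph{not} in $\cC_e$:
\begin{align}
&\forall x\,\textstyle\bigvee_{C'\in\cC}C'(x),\tag{T1}\label{T1}\\
&\forall x\,\big(\pt_c(x)\wedge C(x)\to\forall y\,(\pt_{c+e}(y)\wedge D(y)\to\neg\ft_1(x,y))\big)
&&\text{($c$ even),}\tag{T2}\label{T2}\\
&\forall x\,\big(\pt_{c+e}(x)\wedge D(x)\to\forall y\,(\pt_c(y)\wedge C(y)\to\neg\ft_0(x,y))\big)
&&\text{($c$ odd).}\tag{T3}\label{T3}
\end{align}
Evidently $\eta_\cC$ is an $\FLT{2}{2}$-sentence, computable from $\cC$.

\begin{claim}\label{cl:sound}
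If $\eta_\cC$ has a model, then $\cC$ tiles $\N^2$.
\end{claim}

Let $\fA\models\eta_\cC$. Give each $r\in\N^2\setminus(\{0\}\cup E)$ a
\emph{parent} $p\in\N^2$: if $r$ is a multiple of some $e\in E$, then $p=r-2e$;
otherwise $p=r-(1,1)$. Then $r-p\in S$. Moreover, whenever $r=q+e'$ with
$q\in\N^2$ and $e'\in E$, we have $q=p+e$ for some $e\in E$.

We choose elements $a_r$ satisfying $\pt_{\bar{r}}$ for all $r\in\N^2$. The
elements $a_0$ and $a_e$ ($e\in E$) come from~\eqref{G1}. If $r$ has parent $p$,
then \eqref{G2} and \eqref{G3} supply an element $b_r$ satisfying
$\md_{\bar{p},r-p}$ and an element $a_r$ such that, in $\fA$,
\begin{equation}\label{eq:step}
\ft_0[a_p,b_r]\qquad\text{and}\qquad\ft_1[b_r,a_r].
\end{equation}
These elements need not be distinct. We show that, for all $q\in\N^2$ and
$e'\in E$, writing $r=q+e'$,
\begin{equation}\label{eq:adj}
\ft_1[a_q,a_r]\ \text{ if $q$ is even},\qquad\qquad
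\ft_0[a_r,a_q]\ \text{ if $q$ is odd}.
\end{equation}
The proof is by induction on the sum of the coordinates of $q$. For $q=0$,
use~\eqref{G1}. Otherwise $r$ has a parent $p$, with $q=p+e$ and $r=p+e+e'$ for
some $e\in E$, and the inductive hypothesis applies to $p$ and $e$. Each unlabelled
implication below follows from~\eqref{eq:step} and transitivity. If $q$ is even,
then $p$ is odd, and the hypothesis gives $\ft_0[a_q,a_p]$. Hence
\[
\ft_0[a_q,a_p]\ \Longrightarrow\ \ft_0[a_q,b_r]
\ \overset{\eqref{L2}}{\Longrightarrow}\ \ft_1[a_q,b_r]
\ \Longrightarrow\ \ft_1[a_q,a_r].
\]
If $q$ is odd, then $p$ and $r$ are even, and the hypothesis gives
$\ft_1[a_p,a_q]$. Hence
\begin{align*}
\ft_1[a_p,a_q]\ &\overset{\eqref{L1}}{\Longrightarrow}\ \neg\ft_0[a_p,a_q]
\ \Longrightarrow\ \neg\ft_0[b_r,a_q]\\
&\overset{\eqref{L3}}{\Longrightarrow}\ \neg\ft_1[b_r,a_q]
\ \Longrightarrow\ \neg\ft_1[a_r,a_q]
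\ \overset{\eqref{L1}}{\Longrightarrow}\ \ft_0[a_r,a_q].
\end{align*}
This proves~\eqref{eq:adj}. Using~\eqref{T1}, let $\rho(q)$ be any tile true of
$a_q$. By \eqref{eq:adj}, \eqref{T2} and \eqref{T3}, $\rho$ is a tiling.
Claim~\ref{cl:sound} is proved.

\begin{claim}\label{cl:complete}
If $\cC$ tiles a torus, then $\eta_\cC$ has a finite model.
\end{claim}

By repeating the given tiling, we obtain a tiling $\rho$ of a torus
$G=\Z_{4n}^2$, on which colours and parities are well defined. Call $p,q\in G$
\emph{adjacent} if $q-p$ or $p-q$ is in $E$. We divide the pairs $(p,q)$ with $p$
even and $q$ odd between two relations $Q_0$ and $Q_1$. If $\bar{q}-\bar{p}\in E$,
the pair goes into $Q_1$ when $p$ and $q$ are adjacent, and into $Q_0$ when they
are not. For all other pairs we do the opposite. The four vectors $\pm e$
($e\in E$) are distinct modulo~4. Therefore, whenever $\bar{q}=\bar{p}+e$ with
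$e\in E$,
\begin{equation}\label{eq:Q}
q=p+e\iff
\begin{cases}
p\,Q_1\,q&\text{if $p$ is even,}\\
q\,Q_0\,p&\text{if $p$ is odd.}
\end{cases}
\end{equation}

The model has domain $G\cup(G\times S)$. Let $\pt_c$ hold of the points $p$ with
$\bar{p}=c$, and $\md_{c,s}$ of the pairs $(p,s)$ with $\bar{p}=c$. Define two
maps from the domain to $G$ by
\[
f_0(p)=f_1(p)=p,\qquad f_0(p,s)=p,\qquad f_1(p,s)=p+s.
\]
Let each element $u$ satisfy just the tile $\rho(f_0(u))$, and for $k=0,1$ set
\[
\ft_k[u,v]\iff f_k(u)=f_k(v)\ \text{ or }\ f_k(u)\,Q_k\,f_k(v).
\]
Since $Q_k$ leads only from even points to odd points, its reflexive closure is
transitive. Hence so is $\ft_k$.

Conjuncts \eqref{G2}, \eqref{G3}, \eqref{L1} and \eqref{T1} hold by construction.
Conjuncts \eqref{G1}, \eqref{T2} and \eqref{T3} follow from~\eqref{eq:Q} and the
fact that $\rho$ is a tiling. For the remaining two, take a midpoint $u=(p,e+e')$
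and a point $q$ with $\bar{q}=\bar{p}+e$. Put $r=p+e+e'$, so that
$\bar{r}=\bar{q}+e'$. If $p$ is odd, then two applications of~\eqref{eq:Q} give
\[
\ft_0[q,u]\iff q\,Q_0\,p\iff q=p+e\iff r=q+e'\iff q\,Q_1\,r\iff\ft_1[q,u],
\]
which is~\eqref{L2}. If $p$ is even, then, since $Q_0$ and $Q_1$ are
complementary,
\[
\neg\ft_0[u,q]\iff p\,Q_1\,q\iff q=p+e\iff r=q+e'\iff r\,Q_0\,q\iff\neg\ft_1[u,q],
\]
which is~\eqref{L3}. Claim~\ref{cl:complete} is proved.

Consider now the set of systems $\cC$ for which $\eta_\cC$ is satisfiable, and the
set for which it is finitely satisfiable. By the two claims, each of these
contains every system that tiles a torus and excludes every system that fails to
tile $\N^2$. By Proposition~\ref{prop:GK}, neither is decidable.
\end{proof}

A sentence is not obliged to use all the symbols available to it, so the two
undecidability theorems of~\cite{PT19} are immediate.

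\begin{corollary}
Satisfiability and finite satisfiability are undecidable for $\FLT{2}{3}$, and for
$\FLT{2}{2}$ with equality.
\end{corollary}

\section{Conclusions}

Theorems~\ref{thm:fmp} and~\ref{thm:undec} locate the boundary for the
equality-free fluted fragment. For every $m\geq 2$, the (finite) satisfiability
problem for $\FLT{m}{k}$ is decidable if and only if $k\leq 1$. The relations
constructed in Claim~\ref{cl:complete} are reflexive, so undecidability persists
when $\ft_0$ and $\ft_1$ are required to be preorders.

Two matters are not settled here. The upper bound of Theorem~\ref{thm:fmp} does
not meet the $\lfloor m/2\rfloor$-\textsc{NExpTime} lower bound inherited
from~\cite{PST}. Also, \eqref{L1} constrains pairs that are not already joined by
any relation, and so is not guarded. Our argument therefore leaves open whether
two transitive relations, without equality, suffice for undecidability in the
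guarded part of the two-variable fluted fragment.

\end{document}
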